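\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{From Nash to congested Cournot-Nash equilibria\\ via sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ heterogeneous players who choose a position in $\R^d$ and pay for the crowd they see through a kernel $K$ of range $h$, with $h\to0$ and $Nh^d\to\infty$. The formal limit is the Cournot-Nash model in which congestion is measured against the Lebesgue measure. We prove that the limits of approximate Nash equilibria are exactly the Cournot-Nash equilibria for all the reference measures $\sigma(x)\dd x$ with $1\le\sigma\le\sigma_K$. When the players count their neighbours, $\sigma_K$ is $2^d$ times the sphere packing density, and exact equilibria are much more rigid wherever the congestion has nonzero slope. In dimension one they only produce the values $\sigma=2,\frac43,\frac65,\dots$ and $1$, all of which occur. In every dimension, pure equilibria keep $\sigma$ away from $1$ if $Nh^{d+1}\to0$.
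\end{abstract}

\noindent\textbf{Keywords:} Nash equilibria, Cournot-Nash equilibria, local congestion, reference measure, sphere packing.

\section{Introduction}

Games with a continuum of players go back to Aumann \cite{Aumann} and Schmeidler \cite{Schmeidler}. In the formulation of Mas-Colell \cite{MasColell}, a Cournot-Nash equilibrium is a joint distribution of types $\theta$ and strategies $x$ under which almost everybody minimises a cost that depends on the distribution $\nu$ of strategies. Such models are meant to describe large finite games. Blanchet and Carlier \cite{BC1} justified this for heterogeneous players whose costs are equicontinuous for the Wasserstein distance. In the last part of the same article, and in \cite{BC2,BC3}, they analysed by optimal transport costs such as
\begin{equation}\label{formal}
c(\theta,x)+f\Big(\frac{\mathrm d\nu}{\mathrm dm_0}(x)\Big)+\int_X\phi(x,y)\,\nu(\mathrm dy),
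\end{equation}
where the increasing function $f$ accounts for congestion and $m_0$ is a reference measure. Their convergence theorem does not cover these costs, because the congestion term is not continuous in $\nu$.

\smallskip

The measure $m_0$ is a datum of the continuum model, but a finite game does not contain it. Finitely many players have no density, and the simplest way for them to feel congestion is to count their neighbours within a small distance $h$. We ask \emph{which reference measure such players produce in the limit}. The expected answer is the Lebesgue measure. Suppose however that players on a line gather in equal groups at distance exactly $h$ from each other. Each of them inspects an open interval of length $2h$ and finds only her own group. She thus perceives half of the true density, as if $m_0$ were $2\dd x$. The problem is to decide which microscopic arrangements are compatible with equilibrium.

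\smallskip

For static games, Machado, Mazanti and Pfeiffer \cite{MMP} weakened the regularity assumptions of \cite{BC1} for potential games with a fixed pairwise interaction, which leaves out local congestion. Interactions of vanishing range have been studied for stochastic differential games by Cardaliaguet \cite{Carda}, Flandoli, Ghio and Livieri \cite{FGL} and Djete \cite{Djete}. There the players are subject to noise and the limit model is the formal one. On the other hand, it is well known in physics \cite{Likos} and in ecology \cite{PLH} that a repulsive kernel creates clusters when its Fourier transform changes sign. The work closest to ours on that side is by S\"ut\H{o} \cite{Suto}, who proved this for ground states of identical particles at high density and related the ground states of penetrable spheres to close packings. Energies of short range with $Nh^d$ of order one are considered in \cite{BB}. Nash equilibria need not minimise an energy, however, and for nonlinear $f$ or non-symmetric $\phi$ there is in general no energy to minimise.

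\smallskip

We answer the question at two levels.
\begin{itemize}
\item For approximate equilibria and a general kernel $K$, we determine the whole set of limits (Theorem~\ref{main}). It consists of the Cournot-Nash equilibria of \eqref{formal} for $m_0=\sigma(x)\dd x$, where $\sigma$ is an arbitrary measurable function between $1$ and a constant $\sigma_K$. For the counting rule, $\sigma_K$ equals $2$, $2\pi/\sqrt3$ and $8\pi/\sqrt{18}$ in dimensions one, two and three.
\item For exact equilibria and the counting rule, we find further constraints wherever the congestion has nonzero slope. In dimension one, $\sigma$ is quantised: it equals $2m/(2m-1)$ for an integer $m\ge 1$, or $1$ (Theorem~\ref{quant}), and each of these values occurs (Proposition~\ref{example}). For pure equilibria with $Nh^{d+1}\to0$, one has $\sigma=2$ if $d=1$, and $\sigma$ is bounded away from $1$ in every dimension (Theorem~\ref{gap}). In this regime, an equilibrium of the formal limit that has a free boundary is never a limit of pure Nash equilibria (Corollary~\ref{never}).
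\end{itemize}

Section~\ref{sN} describes the $N$-player game and Section~\ref{sCN} the continuum one. Section~\ref{sL} identifies the limits of approximate equilibria. Section~\ref{sE} is devoted to exact equilibria.

\section{Nash equilibria with short-range congestion}\label{sN}

The type space $\Theta$ is a compact metric space. The strategy space $X\subset\R^d$ is the closure of a bounded connected open set with negligible boundary, and $|A|$ denotes the Lebesgue measure of $A$. The functions $c:\Theta\times X\to\R$ and $\phi:X\times X\to\R$ are continuous. The function $f:(0,\infty)\to\R$ is continuous and strictly increasing, with $f(\infty)=\infty$ and $|f(s)|\le C(s^C+s^{-C})$. We set $f(0):=f(0^+)\ge-\infty$. Positive powers and the logarithm are thus allowed.

A \emph{kernel} is an even function $K\ge0$ on $\R^d$ with $\int K=1$, $K(0)>0$ and $K(z)\le C(1+|z|)^{-d-1}$. We require that it is either continuous or a \emph{counting kernel} $\mathbf 1_B/|B|$, where $B$ is a bounded, open, convex and symmetric set. We put $K_h:=h^{-d}K(\cdot/h)$, so that $K_h=O(h)$ outside any fixed neighbourhood of $0$.

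The number $N$ of players runs through any sequence tending to infinity. The types $\theta_1,\dots,\theta_N$ and the range $h$ depend on $N$, and we always assume that
\[
\frac1N\sum_{i=1}^N\delta_{\theta_i}\ws\mu,\qquad h\to0,\qquad a:=\frac1{Nh^d}\to0.
\]
The cost of player $i$ is
\[
J_i(x_1,\dots,x_N):=c(\theta_i,x_i)+f\Big(\frac1N\sum_{j=1}^NK_h(x_i-x_j)\Big)+\frac1N\sum_{j\ne i}\phi(x_i,x_j).
\]
Given mixed strategies $\pi_1,\dots,\pi_N\in\PP(X)$, let $\xi_j$ be independent with laws $\pi_j$. The expected cost of the position $x$ for player $i$ is $\overline J_i(x)=\Phi_i(x)+\E f(Z_i(x))$, where
\[
\Phi_i(x):=c(\theta_i,x)+\frac1N\sum_{j\ne i}\E\,\phi(x,\xi_j),\qquad
Z_i(x):=K(0)a+\frac1N\sum_{j\ne i}K_h(x-\xi_j).
\]
By Fatou's lemma, $\overline J_i$ is lower semicontinuous.

\begin{definition}[Approximate Nash equilibrium]\label{defN}
The profile $(\pi_1,\dots,\pi_N)$ is an \emph{$\eps$-equilibrium} if
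\[
\frac1N\sum_{i=1}^N\pi_i(A_i)\ge1-\eps,\qquad\text{where } A_i:=\{x\in X:\overline J_i(x)\le\min_X\overline J_i+\eps\}.
\]
It is \emph{pure} if every $\pi_i$ is a Dirac mass.
\end{definition}

A pure profile is therefore an $\eps$-equilibrium when at most $\eps N$ players can gain more than $\eps$. This is a customary notion for large games, see \cite{CP}. The case $\eps=0$ is that of Nash equilibria, for which $\supp\pi_i\subset A_i$ because $A_i$ is closed. To any profile we associate
\[
\gamma^N:=\frac1N\sum_{i=1}^N\delta_{\theta_i}\otimes\pi_i,\qquad
\nu^N:=\frac1N\sum_{i=1}^N\pi_i,\qquad \rho_N:=K_h*\nu^N .
\]
Up to a small error, all the players perceive the density $\rho_N$:

\begin{lemma}\label{perceived}
Let $r_i(x):=f^{-1}(\E f(Z_i(x)))$. For every $M>0$, $\min(r_i,M)-\min(\rho_N,M)$ tends to $0$, uniformly with respect to $x$, $i$ and the profile.
\end{lemma}

\begin{proof}
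Write $Z_i(x)=K(0)a+Y$. Then $Y$ is a sum of independent variables with values in $[0,Ca]$, and $|\E Y-\rho_N(x)|\le Ca$. Fix $t>0$. If $\E Y\le t$, put $Z':=Z_i(x)+t-\E Y\ge Z_i(x)$. If $\E Y> t$, put $Z':=K(0)a+tY/\E Y\le Z_i(x)$. In both cases $Z'\ge K(0)a$ and $\E Z'=t+K(0)a$, and Bernstein's inequality gives
\[
\mathbb P(|Z'-\E Z'|>s)\le2\exp\Big(-\frac{s^2}{Ca(t+s)}\Big).
\]
Together with the growth condition on $f$, this bounds $\E f(Z')^2$ and shows that $\E f(Z')\to f(t)$ uniformly. Hence $r_i(x)\le t+o(1)$ in the first case and $r_i(x)\ge t-o(1)$ in the second. It remains to let $t$ range over a fine finite grid of $(0,M]$.
\end{proof}

\section{Cournot-Nash equilibria with congestion}\label{sCN}

A \emph{reference measure} will be a measure $m_0=\sigma(x)\dd x$ on $X$, with $\sigma$ measurable and bounded between two positive constants. We follow \cite[Definition~3.1]{BC3}.

\begin{definition}[Cournot-Nash equilibrium]
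A \emph{Cournot-Nash equilibrium for $m_0$} is a $\gamma\in\PP(\Theta\times X)$ with marginals $\mu$ and $\nu=\lambda m_0$ such that, for some $u\in C(\Theta)$,
\[
c(\theta,x)+f(\lambda(x))+\int_X\phi(x,y)\,\nu(\mathrm dy)\ge u(\theta)
\]
for all $\theta$ and almost all $x$, with equality $\gamma$-almost everywhere.
\end{definition}

Let $g(t):=f^{-1}(t)$ for $t>f(0)$ and $g(t):=0$ otherwise. This function is continuous and nondecreasing on $\R$. Given $\nu$ and $u$, set
\begin{equation}\label{psi}
\begin{gathered}
\Phi(\theta,x):=c(\theta,x)+\int_X\phi(x,y)\,\nu(\mathrm dy),\qquad
\psi(x):=\max_{\theta\in\Theta}\{u(\theta)-\Phi(\theta,x)\},\\
\Gamma:=\{(\theta,x):\Phi(\theta,x)+\psi(x)=u(\theta)\}.
\end{gathered}
\end{equation}
The inequality in the definition says that $f(\lambda)\ge\psi$ almost everywhere. The equality then says that $\gamma(\Gamma)=1$ and that $f(\lambda)=\psi$ almost everywhere on $\{\lambda>0\}$. The equilibrium conditions are thus equivalent to
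\begin{equation}\label{CN}
\gamma(\Gamma)=1\qquad\text{and}\qquad\nu=g(\psi)\,m_0 .
\end{equation}
We always take the continuous representative $\lambda=g(\psi)$. It is bounded away from $0$ if $f(0)=-\infty$.

Existence is proved in \cite[Theorem~6.2]{BC3} under somewhat different assumptions. We include a short argument for our setting.

\begin{theorem}[Existence of Cournot-Nash equilibria]\label{exist}
There is a Cournot-Nash equilibrium for every reference measure.
\end{theorem}

\begin{proof}
Split $X$ into finitely many cells $X_k$ of positive measure and diameter at most $1/n$, and pick $z_k\in X_k$. Consider the continuum game with strategies $z_k$ and costs $\Phi(\theta,z_k)+f(1/n+\lambda_k)$, where $\lambda_k:=\nu(\{z_k\})/m_0(X_k)$. These costs are continuous in $(\theta,\nu)$, so there is an equilibrium $\gamma_n$, see \cite{MasColell} or \cite[Theorem~3.1]{BC1}. Let $u_n(\theta)$ be the least cost of type $\theta$, and define $\psi_n,\Gamma_n$ by \eqref{psi}.

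We have $\gamma_n(\Gamma_n)=1$ and $f(1/n+\lambda_k)\ge\psi_n(z_k)$, with equality if $\lambda_k>0$. Hence $|\lambda_k-g(\psi_n(z_k))|\le1/n$. The functions $u_n$ and $\psi_n$ are equicontinuous with bounded oscillations. They are bounded because $\sum_km_0(X_k)g(\psi_n(z_k))\to1$. Any cluster point of $(\gamma_n,u_n)$ satisfies \eqref{CN}.
\end{proof}

\section{From Nash to Cournot-Nash}\label{sL}

For a finite measure $\eta\ge0$ and a compact set $A\subset\R^d$, define the energy and the capacity
\[
I_h(\eta):=\iint K_h(x-y)\,\eta(\mathrm dx)\,\eta(\mathrm dy),\qquad
C_h(A):=\Big(\min_{\eta\in\PP(A)}I_h(\eta)\Big)^{-1},
\]
with $C_h(\emptyset):=0$. The minimum exists by lower semicontinuity, and it is positive because $K$ is bounded below near $0$. Restricting $\eta$ to $A$, we see that
\begin{equation}\label{mass}
K_h*\eta\le\ell\quad\eta\text{-a.e. on }A\qquad\Longrightarrow\qquad\eta(A)\le\ell\,C_h(A).
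\end{equation}
The constant that governs the limit is
\[
\sigma_K:=\inf_{L>0}L^{-d}\,C_1([0,L]^d).
\]
The number $1/(2\sigma_K)$ is the non-periodic analogue of the best superstability constant of \cite{Suto}. Parts (ii) and (iii) of the next lemma are in substance contained in that paper, and (ii) rests on the theorem of Motzkin and Straus \cite{MS}.

\begin{lemma}\label{cap}
\begin{enumerate}
\item[(i)] One has $1\le\sigma_K<\infty$ and $\limsup_{h\to0}C_h(A)\le\sigma_K|A|$ for every compact $A$. If $A$ is a rectangular box, then $C_h(A)\to\sigma_K|A|$.
\item[(ii)] If $K=\mathbf 1_B/|B|$, then $\sigma_K=2^dD(B)$, where $D(B)$ is the largest density of a packing by translates of $B$.
\item[(iii)] One has $\sigma_K>1$ if and only if $\widehat K$ takes a negative value. This is the case for all counting kernels.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The uniform measure gives $C_1(A)\ge|A|$, so $\sigma_K\ge1$. We have $C_h(A)=\max\{2\eta(A)-I_h(\eta)\}$ over the measures $\eta\ge0$ on $A$. Since $K\ge0$, it follows that $C_h$ is monotone and subadditive. Moreover $C_h(A)=h^dC_1(A/h)$. Covering $A$ by the cubes of a grid of mesh $Lh$ gives the upper bound. If $A$ is a box inside a cube $Q$, then $\sigma_K|Q|\le C_h(Q)\le C_h(A)+C_h(\overline{Q\setminus A})$, and the lower bound follows from the upper one.

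(ii) Let $n(A)$ be the largest number of points of $A$ whose differences all lie outside $B$. The uniform measure on such points has energy $I_1=1/(|B|n(A))$. Conversely, draw $M$ independent points from $\eta\in\PP(A)$ and join two of them when their difference lies in $B$. By Tur\'an's theorem this graph has at least $M^2/(2n(A))-M/2$ edges. Taking expectations and letting $M\to\infty$ gives $|B|I_1(\eta)\ge1/n(A)$. So $C_1(A)=|B|n(A)$. Finally, $x-y\notin B$ means that $x+B/2$ and $y+B/2$ are disjoint, whence $n([0,L]^d)\sim D(B)L^d/|B/2|$.

(iii) If $\widehat K(\xi)<0$, the density $1+\cos(\xi\cdot x)$ on $[0,L]^d$ has mass $\sim L^d$ and energy $\sim(1+\widehat K(\xi)/2)L^d$, so $\sigma_K>1$. If $\widehat K\ge0$, the bounded function $K$ agrees almost everywhere with a continuous one. It is then not a counting kernel, so it is continuous and positive definite. The Cauchy-Schwarz inequality between $\eta\in\PP([0,L]^d)$ and the Lebesgue measure on $[-R,L+R]^d$ gives $(\int_{[-R,R]^d}K)^2\le(L+2R)^dI_1(\eta)$. Letting $L$ and then $R$ tend to infinity, we get $\sigma_K\le1$.
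\end{proof}

For the Euclidean ball, the values quoted in the introduction follow from the known packing densities, the case $d=3$ being Hales' theorem \cite{Hales}. Viazovska's theorem \cite{Via} gives $\sigma_K=2\pi^4/3$ for $d=8$.

\begin{theorem}[The limits of approximate Nash equilibria]\label{main}
For $\gamma\in\PP(\Theta\times X)$, the following are equivalent:
\begin{enumerate}
\item[(a)] along a subsequence, there are $\eps_N$-equilibria with $\eps_N\to0$ and $\gamma^N\ws\gamma$;
\item[(b)] $\gamma$ is a Cournot-Nash equilibrium for some $m_0=\sigma(x)\dd x$ with $1\le\sigma\le\sigma_K$;
\item[(c)] along the whole sequence, there are pure $\eps_N$-equilibria with $\eps_N\to0$ and $\gamma^N\ws\gamma$.
\end{enumerate}
\end{theorem}

For a kernel such as the Gaussian, $\sigma_K=1$ and we recover the formal limit. When $\sigma_K>1$ the set of limits is strictly larger, whatever the data. Indeed, apply Theorem~\ref{exist} to a function $\sigma$ that takes each of the values $1$ and $\sigma_K$ on a set of positive measure in every ball. The density of $\nu$ then has no continuous representative, which is impossible for $m_0=\mathrm dx$.

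The implication from (c) to (a) is trivial.

\begin{proof}[Proof that (a) implies (b)]
Let $\nu$ be the second marginal of $\gamma$ and define $\Phi$ by \eqref{psi}. Then $\Phi_i-\Phi(\theta_i,\cdot)\to0$ uniformly. The measure $\widetilde\nu^N:=\frac1N\sum_i\pi_i|_{A_i}$ has mass tending to $1$, and it converges to $\nu$.

We first check that $f(\rho_N)$ is bounded below on $X$, which is an issue only if $f(0)=-\infty$. For large $N$,
\[
\int\rho_N\dd\widetilde\nu^N\ge I_h(\widetilde\nu^N)\ge\frac{\widetilde\nu^N(X)^2}{C_h(X)}\ge\frac1{2\sigma_K|X|}.
\]
So $\rho_N\ge1/(2\sigma_K|X|)$ at some point of some $A_i$. For this player, Lemma~\ref{perceived} gives $\min\overline J_i\ge-C$. Thus $r_i$ is bounded away from $0$ on $X$, and by the same lemma so is $\rho_N$.

In all cases, Lemma~\ref{perceived} now shows that for every $M$, uniformly in $i$ and $x$,
\begin{equation}\label{trunc}
\min\{\overline J_i(x),M\}-\min\{\Phi(\theta_i,x)+f(\rho_N(x)),M\}\to0 .
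\end{equation}
The functions $u_N(\theta):=\inf_{x\in X}\{\Phi(\theta,x)+f(\rho_N(x))\}$ are equicontinuous and bounded below. They are bounded above because $\inf_X\rho_N\le1/|X|$. After an extraction they converge uniformly to some $u$. Define $\psi$ and $\Gamma$ by \eqref{psi}, and put $\lambda:=g(\psi)$. By construction $f(\rho_N)\ge\psi-o(1)$, hence
\begin{equation}\label{lower}
\rho_N\ge\lambda-o(1)\qquad\text{uniformly on }X.
\end{equation}
For $x\in A_i$, \eqref{trunc} gives
\[
\psi(x)-o(1)\le f(\rho_N(x))\le u(\theta_i)-\Phi(\theta_i,x)+o(1)\le\psi(x)+o(1).
\]
Since $\Theta\times X$ is compact, we deduce that
\begin{equation}\label{upper}
\rho_N(x)=\lambda(x)+o(1),\qquad\dist((\theta_i,x),\Gamma)=o(1),\qquad\text{uniformly in $i$ and $x\in A_i$}.
\end{equation}
In particular $\gamma(\Gamma)=1$.

The measures $\rho_N\dd x$ converge weakly to $\nu$, so \eqref{lower} gives $\nu\ge\lambda\dd x$. For a compact set $A\subset X$, \eqref{upper}, \eqref{mass} and Lemma~\ref{cap} give $\limsup\widetilde\nu^N(A)\le\sigma_K|A|\max_A\lambda$. Applying this to shrinking closed neighbourhoods of $A$ in $X$, we obtain $\nu(A)\le\sigma_K|A|\max_A\lambda$. As $\lambda$ is continuous, $\nu\le\sigma_K\lambda\dd x$. Thus $\nu=\sigma\lambda\dd x$ with $1\le\sigma\le\sigma_K$, where we take $\sigma=\sigma_K$ on $\{\lambda=0\}$. This is \eqref{CN}.
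\end{proof}

For the converse we mix two arrangements of the players. A fine lattice produces $\sigma=1$, and the next lemma produces $\sigma=\sigma_K$.

\begin{lemma}\label{dense}
Let $A$ be compact and nonempty, and let $\ell>0$. There are points $y_1,\dots,y_n\in A$, not necessarily distinct, such that $\eta:=\frac1N\sum_j\delta_{y_j}$ satisfies
\[
K_h*\eta\ge\ell\ \text{ on }A,\qquad K_h*\eta(y_j)\le\ell+K(0)a,\qquad\eta(A)=\ell\,C_h(A)+o(1).
\]
\end{lemma}

\begin{proof}
Minimise, over $n\ge0$ and the positions,
\[
H:=\frac1{N^2}\sum_{j<k}K_h(y_j-y_k)-\frac{\ell n}N=\frac12I_h(\eta)-\Big(\ell+\frac{K(0)a}2\Big)\eta(A).
\]
A minimiser exists because $H$ is lower semicontinuous and $I_h(\eta)\ge\eta(A)^2/C_h(A)$. The first two properties express that $H$ does not decrease when a point is added or removed. By \eqref{mass}, $\eta(A)\le(\ell+K(0)a)C_h(A)$.

The first property gives $I_h(\eta)\ge\ell\eta(A)$, so $\min H\ge-\frac12(\ell+K(0)a)\eta(A)$. On the other hand, draw $\lfloor N\ell C_h(A)\rfloor$ independent points from a minimiser of $I_h$ on $\PP(A)$. The expectation of $H$ is then at most $-\frac12\ell^2C_h(A)+\ell/N$. Since $C_h(A)$ is bounded, these two estimates give $\eta(A)\ge\ell C_h(A)-o(1)$.
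\end{proof}

\begin{proof}[Proof that (b) implies (c)]
Let $\nu=\sigma\lambda\dd x$ and $u$ be as in \eqref{CN}, and put $\Lambda:=\max\lambda$. We first construct positions $y_1,\dots,y_N\in X$ whose empirical measure $\nu^N$ converges to $\nu$, and such that
\begin{equation}\label{goal}
\rho_N\ge\lambda-o(1)\ \text{ on }X,\qquad\rho_N(y_j)\le\lambda(y_j)+o(1)\ \text{ for all but $o(N)$ indices $j$}.
\end{equation}
By a diagonal argument, it suffices to achieve this up to errors $O(\eps)$ for each fixed $\eps\in(0,1)$.

Take a grid whose cubes have diameter at most $\eps$, and so fine that $\lambda$ oscillates by at most $\eps$ on each cube. We also require that the cubes contained in $X$ cover $X$ up to a set of measure less than $\eps/(4\sigma_K\Lambda)$. For such a cube $Q$, let $\ell_Q:=\min_Q\lambda$. Then $\ell_Q|Q|\le\nu(Q)\le\sigma_K(\ell_Q+\eps)|Q|$, so we can cut $Q$ into two boxes $Q'$ and $Q''$, one of them possibly empty, with
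\[
0\le\nu(Q)-\ell_Q(|Q'|+\sigma_K|Q''|)\le\sigma_K\eps|Q|.
\]
Let $E_\delta$ be the set of points of $X$ at distance at most $\delta$ from the complement of the union of the interiors of these boxes. Fix $\delta>0$ such that $\sigma_K\Lambda|E_{2\delta}|\le\eps/2$. We use the following families of points, omitting the first two when $\ell_Q=0$:
\begin{itemize}
\item in each $Q'$, a cubic lattice with $(1-\eps)\ell_QN$ points per unit volume;
\item in each $Q''$, the points of Lemma~\ref{dense} for the level $(1-\eps)\ell_Q$;
\item in $E_\delta$, the points of Lemma~\ref{dense} for the level $\Lambda$.
\end{itemize}
By Lemma~\ref{cap}, this uses at most $(1-\eps/2+o(1))N$ points. We put the remaining ones anywhere in $E_\delta$. The first two families give each cube the mass $\nu(Q)$, up to errors whose sum is $O(\eps)$. Hence $\nu^N$ is within $O(\eps)$ of $\nu$ in the $1$-Wasserstein distance. By \eqref{mass}, applied in each $Q''\cap E_{2\delta}$, we also have $\nu^N(E_{2\delta})=O(\eps)$.

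The mesh of each lattice is $o(h)$ because $a\to0$. By convergence of Riemann sums, its contribution to $\rho_N$ tends to $(1-\eps)\ell_Q$ uniformly on $Q'\setminus E_\delta$. Therefore $\rho_N\ge\lambda-O(\eps)$ everywhere on $X$. A point $y_j\notin E_{2\delta}$ is at distance at least $\delta$ from all the points outside its own family, and these contribute $O(h)$. So $\rho_N(y_j)\le\lambda(y_j)+o(1)$, and \eqref{goal} follows.

We now assign the positions to the players. Take finite partitions of $\Theta$ and $X$ into small cells with $\mu$- and $\nu$-negligible boundaries. For each pair of cells $\Theta',X'$, match $\lfloor(1-\eps)N\gamma(\Theta'\times X')\rfloor$ players with types in $\Theta'$ to positions in $X'$. This is possible for large $N$. Match the others arbitrarily. A second diagonal argument gives pure profiles $(x_1,\dots,x_N)$ with $\gamma^N\ws\gamma$.

A player who moves to $x$ perceives a density of at least $\rho_N(x)-Ca$. Since $\Phi+f(\lambda)\ge u$ everywhere, \eqref{goal} gives $\min\overline J_i\ge u(\theta_i)-o(1)$ for all $i$. It also gives $\overline J_i(x_i)\le\Phi(\theta_i,x_i)+f(\lambda(x_i))+o(1)$ for all but $o(N)$ players. The function $\Phi+f(\lambda)-u$ is continuous and nonnegative, and its integral against $\gamma^N$ tends to $0$. So all but $o(N)$ players can gain at most $o(1)$.
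\end{proof}

\section{Limits of exact Nash equilibria}\label{sE}

We now take a sequence of Nash equilibria with $\gamma^N\ws\gamma$. We pass to the subsequence used in the proof that (a) implies (b), and keep the objects $u,\psi,\Gamma,\lambda,\sigma$ constructed there. Thus \eqref{lower} holds, and \eqref{upper} holds at every point of $\supp\pi_i$. The function $\lambda$ is the density that the players perceive, and $\sigma\lambda$ is the true one.

\subsection{Variational approach}

If $f(s)=s$ and $\phi$ is symmetric, the game has a potential in the sense of \cite{MonS}. A unilateral move changes $J_i$ by $N$ times the change of
\[
P:=\frac1N\sum_ic(\theta_i,x_i)+\frac1{N^2}\sum_{i<j}\big(K_h(x_i-x_j)+\phi(x_i,x_j)\big).
\]
The lower semicontinuous function $P$ has minimisers, and they are pure Nash equilibria. As the ground states of \cite{Suto} suggest, they reach the upper end of the range in Theorem~\ref{main}.

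\begin{theorem}[Minimisers select the largest reference measure]\label{potential}
Let $f(s)=s$ and let $\phi$ be symmetric. For any kernel, every limit of minimisers of $P$ is a Cournot-Nash equilibrium for $m_0=\sigma_K\dd x$.
\end{theorem}

\begin{proof}
Let $Q\subset\{\lambda>0\}$ be a closed cube and $Q'$ a closed cube in its interior. Move the players located in $Q$ to independent positions, drawn from a minimiser of $I_h$ on $\PP(Q')$. The terms of $P$ containing $c$ and $\phi$ change by at most $\omega(\diam Q)\,\nu^N(Q)$, for a fixed modulus of continuity $\omega$.

Consider the terms containing $K_h$ that involve a moved player. By \eqref{lower}, their sum before the move is at least $\frac12\nu(Q)\min_Q\lambda-o(1)$. Their expected sum after the move is at most $\nu^N(Q)^2/(2C_h(Q'))+O(h)$. We use minimality, let $N\to\infty$, and then let $Q'$ increase to $Q$. This gives
\[
\min_Q\lambda\le\frac{\nu(Q)}{\sigma_K|Q|}+2\omega(\diam Q).
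\]
Lebesgue's differentiation theorem yields $\sigma\ge\sigma_K$ almost everywhere on $\{\lambda>0\}$.
\end{proof}

\subsection{Dimension one}

We turn to arbitrary Nash equilibria, with $f$ nonlinear and $\phi$ non-symmetric allowed. From here until Corollary~\ref{never} we assume:
\begin{itemize}
\item $K=\mathbf 1_B/|B|$, where $B$ is the open Euclidean unit ball;
\item $f$ is $C^1$ on $(0,\infty)$, with $f'>0$;
\item $\nabla_xc(\theta,x)$ and $\nabla_x\phi(x,y)$ exist and are jointly continuous for $x$ in an open set $U\subset\R^d$ contained in $X$.
\end{itemize}
Then $\psi$ is locally Lipschitz on $U$, and so is $\lambda$ on $U\cap\{\lambda>0\}$. Our results concern the set
\[
\Omega:=\{x\in U:\ \lambda(x)>0,\ \text{$\lambda$ is differentiable at $x$ and }\nabla\lambda(x)\ne0\}.
\]

\begin{theorem}[Quantisation of the reference measure]\label{quant}
Let $d=1$. For any sequence of Nash equilibria, pure or mixed,
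\[
\sigma(x)\in\Big\{\frac{2m}{2m-1}:\ m=1,2,\dots\Big\}\cup\{1\}\qquad\text{for almost every }x\in\Omega.
\]
If the equilibria are pure and $Nh^2\to0$, then $\sigma=2$ almost everywhere on $\Omega$.
\end{theorem}

The reason is that, near a point of $\Omega$, all the players would like to move in the same direction and only congestion holds them back. We state this in any dimension.

\begin{lemma}\label{force}
Let $x_0\in\Omega$, $p:=\nabla\psi(x_0)\ne0$ and $\delta\in(0,1)$. There is a closed cube $Q\subset U\cap\{\lambda>0\}$ centred at $x_0$ such that, for large $N$:
\begin{enumerate}
\item[(i)] if $\supp\pi_i$ meets $Q$, then $|\nabla\Phi_i+p|\le\delta|p|$ on $Q$;
\item[(ii)] if the equilibria are pure and $Nh^{d+1}\to0$, then any positions $x_i,x_j\in Q$ with $|x_i-x_j|<h$ satisfy $|p\cdot(x_i-x_j)|\le\delta|p|\,|x_i-x_j|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $(\theta,x_0)\in\Gamma$, then $\Phi(\theta,\cdot)+\psi$ is minimal at $x_0$, so $\nabla_x\Phi(\theta,x_0)=-p$. By \eqref{upper} and the compactness of $\Gamma$, the types of the players concerned are arbitrarily close to the set of such $\theta$ when $Q$ is small and $N$ is large. Moreover $\nabla\Phi_i-\nabla_x\Phi(\theta_i,\cdot)\to0$ uniformly on $Q$. The claim follows from the continuity of $\nabla_x\Phi$.

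(ii) Player $i$ is already counted in the ball of radius $h$ around $x_j$. If she moves to $x_j$, she therefore perceives exactly $\rho_N(x_j)$. Hence
\begin{equation}\label{swap}
\Phi_i(x_i)+f(\rho_N(x_i))\le\Phi_i(x_j)+f(\rho_N(x_j)),
\end{equation}
and the same holds with $i$ and $j$ exchanged. By \eqref{upper}, the two densities lie in a fixed compact subset of $(0,\infty)$, on which $f'$ is bounded below by a positive constant. So they differ by $O(h)$. They are integer multiples of $a/|B|$, and $h=o(a)$, so they are equal for large $N$. Now \eqref{swap} reads $\Phi_i(x_i)\le\Phi_i(x_j)$, and (i) gives $p\cdot(x_j-x_i)\le\delta|p|\,|x_j-x_i|$. We conclude by exchanging $i$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quant}]
Countably many of the intervals $Q$ of Lemma~\ref{force}, with $\delta=1/2$, have interiors that cover $\Omega$. It is thus enough to work in the interior $V$ of one of them. By symmetry we may assume $p>0$. Let $S_N:=\supp\nu^N$. We claim that
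\begin{equation}\label{shift}
x\in S_N\cap V\quad\Longrightarrow\quad x+h\in S_N .
\end{equation}
Indeed, let $x\in\supp\pi_i\cap V$ and suppose $x+h\notin S_N$. For small $t>0$, every point of $S_N$ at distance less than $h$ from $x+t$ is also at distance less than $h$ from $x$. So $Z_i(x+t)\le Z_i(x)$ almost surely, while $\Phi_i(x+t)<\Phi_i(x)$. This contradicts the optimality of $x$.

Let $m_N(x)\in\{0,1,\dots,\infty\}$ be the number of points of $S_N$ in $[x,x+h)$. By \eqref{shift}, $m_N$ is nondecreasing on $V$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $m$ with values in the same set. All but countably many points of $V$ have a neighbourhood on which $m$ is constant. Let $[\alpha,\beta]\subset V$, with $\alpha<\beta$, be any interval on which $m$ is constant. This constant is not $0$, since $\nu$ has positive density on $V$.

Fix a finite integer $k$ with $1\le k\le m$. For large $N$, choose distinct points $z_1,\dots,z_k$ of $S_N\cap[\alpha,\alpha+h)$, and put $T:=\{z_1,\dots,z_k\}+h\Z$. Let $z$ be one of the $2k$ points $z_l$, $z_l+h$. By \eqref{shift}, every $y\in(z+2h\Z)\cap[\alpha,\beta]$ belongs to $S_N$, and \eqref{upper} gives
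\[
\nu^N((y-h,y+h))=2h\,(\lambda(y)+o(1)).
\]
These intervals are disjoint. Up to $O(h)$-neighbourhoods of $\alpha$ and $\beta$, their union is $[\alpha,\beta]\setminus(z+h+2h\Z)$. Since $\nu$ has no atoms, summation over $y$ gives
\[
\int_\alpha^\beta\lambda\dd x=\nu([\alpha,\beta])-\nu^N\big([\alpha,\beta]\cap(z+h+2h\Z)\big)+o(1).
\]
The $2k$ progressions $z+h+2h\Z$ form a partition of $T$. Averaging over $z$, we get
\begin{equation}\label{average}
\int_\alpha^\beta\lambda\dd x=\nu([\alpha,\beta])-\frac1{2k}\,\nu^N([\alpha,\beta]\cap T)+o(1).
\end{equation}

If $m$ is finite, take $k=m$. For large $N$ we have $m_N=m$ on $[\alpha,\beta]$. For $x\in[\alpha,\beta]$, the interval $[x,x+h)$ already contains $m$ points of $T\cap S_N$, so $S_N\cap[\alpha,\beta]\subset T$. Then \eqref{average} gives $\int_\alpha^\beta\lambda\dd x=(1-\frac1{2m})\nu([\alpha,\beta])$. As this holds for all subintervals, $\sigma=2m/(2m-1)$ almost everywhere on $[\alpha,\beta]$. If $m=\infty$, we let $N$ and then $k$ tend to infinity in \eqref{average} and find $\sigma=1$.

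Finally, suppose that the equilibria are pure and $Nh^2\to0$. By Lemma~\ref{force}(ii), distinct points of $S_N\cap V$ are at distance at least $h$. Hence $m=1$.
\end{proof}

A single example shows that no value can be removed from the list, and that the condition $Nh^2\to0$ cannot be replaced by $Nh^2=O(1)$. Take identical players with
\begin{equation}\label{city}
X=[-2,2],\qquad c(x)=|x|,\qquad f(s)=s,\qquad\phi=0 .
\end{equation}
For a constant $\sigma\in[1,2]$, the Cournot-Nash equilibrium for $\sigma\dd x$ is
\[
\nu_\sigma:=\sigma\,(\sigma^{-1/2}-|x|)_+\dd x .
\]
Pure Nash equilibria exist, since the game has a potential. If $Nh^2\to0$, Theorem~\ref{quant} with $U=(-2,2)\setminus\{0\}$ shows that all of them converge to $\nu_2$, whereas the formal limit is $\nu_1$.

\begin{proposition}[All the values occur]\label{example}
Consider the game \eqref{city}, and let $\sigma=2m/(2m-1)$ with $m\ge1$, or $\sigma=1$. For any admissible sequence $h$ and for large $N$, there are symmetric mixed Nash equilibria that converge to $\nu_\sigma$. If $\sigma=2m/(2m-1)$, there are also pure Nash equilibria that converge to $\nu_\sigma$, along a sequence with $Nh^2=m/2$.
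\end{proposition}

\begin{proof}
Fix $m$ and put $q:=2m-1$. We use the sites $kh/m$, $k\in\Z$. For weights $w:\Z\to[0,\infty)$ and $y\in\R$, let $G_w(y):=\sum_{|k-y|<m}w(k)$. We look for weights such that
\begin{equation}\label{tent}
y\mapsto|y|+G_w(y)\ \text{ attains its minimum over $\R$ at every point of }\supp w.
\end{equation}
It is enough to compare integers $y$. Indeed, for $k<y<k+1$ we have $G_w(y)\ge\max\{G_w(k),G_w(k+1)\}$ and $|y|\ge\min\{|k|,|k+1|\}$.

For $j\ge1$, define nonnegative integer weights $w_j$ by
\[
\sum_kw_j(k)z^k=z^{-(jq-m)}\,\frac{1-z^{jq}}{1-z^q}\,\frac{1-z^{jq}}{1-z}.
\]
They are supported in $\{|k|\le jq-m\}$, have total mass $j^2q$, and satisfy $w_j(k)=(jq-|k|)_+/q+O(1)$. Multiplying by $z^{-(m-1)}(1-z^q)/(1-z)$, we find $G_{w_j}(k)=(jq-|k|)_+$. So $w_j$ satisfies \eqref{tent}. To adjust the mass, set for $t\in[0,q]$
\[
w:=w_j+t\sum_{|l|\le j}\delta_{lq}+(t-m)_+\,(\delta_{jq+m}+\delta_{-jq-m}).
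\]
Then $|k|+G_w(k)=jq+t$ for $|k|\le jq$. This quantity is at least $|k|+t$ for $jq<|k|<jq+m$. It equals $|k|+(t-m)_+$ for $jq+m\le|k|\le jq+q$, and $|k|$ beyond. So $w$ also satisfies \eqref{tent}. As $t$ goes from $0$ to $q$, its mass varies continuously from $j^2q$ to at least $(j+1)^2q$.

For large $N$ we can therefore choose $j$ and $t$ so that the mass is $M:=m(N-1)/(2Nh^2)$. Let every player use $\pi:=M^{-1}\sum_kw(k)\delta_{kh/m}$. Then
\[
\overline J_i(yh/m)=\frac1{2Nh}+\frac hm\big(|y|+G_w(y)\big),
\]
and \eqref{tent} says that this profile is a Nash equilibrium. Since $j^2q\sim M$, we have $jqh/m\to(q/2m)^{1/2}=\sigma^{-1/2}$, so the support lies in $X$. The weights $w-w_j$ have mass $O(j)=o(M)$, and the estimate on $w_j$ gives $\pi\ws\nu_\sigma$. The value $\sigma=1$ is obtained by letting $m$ tend to infinity slowly.

For the last claim, take $N=j^2q$ and $2Nh^2=m$, and put $w_j(k)$ players at the site $kh/m$. Each of them pays $jqh/m$. After a move to $yh/m$, she would pay at least $\frac hm(|y|+G_{w_j}(y))\ge jqh/m$. The limit is again $\nu_\sigma$.
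\end{proof}

\subsection{Higher dimensions}

When $d\ge2$, Lemma~\ref{force}(ii) says that a pure equilibrium consists of nearly flat pieces, orthogonal to $\nabla\lambda$ and at distance at least $h$ from each other. We show that such an arrangement cannot give a uniform count. By \eqref{lower} and \eqref{upper}, the players sit where the count is lowest, so they perceive less than the average density.

\begin{theorem}[Pure equilibria stay away from the Lebesgue measure]\label{gap}
There is $\kappa_d>0$, depending only on $d$, such that for any sequence of pure Nash equilibria with $Nh^{d+1}\to0$,
\[
\sigma\ge1+\kappa_d\qquad\text{almost everywhere on }\Omega .
\]
\end{theorem}

For $d=1$ this is contained in Theorem~\ref{quant}. For $d\ge2$ it follows from the next lemma, in which the \emph{height} of a point is its last coordinate. The proof is an elementary instance of a principle from integral geometry: in an integral over spheres, a singularity can only be cancelled by one at the antipodal point, see \cite{Quinto}.

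\begin{lemma}\label{flat}
Let $d\ge2$. There is an integer $n\ge2$ with the following property. Let $\eta\ge0$ be a Radon measure on $\R^d$ such that any two points of $nB\cap\supp\eta$ at distance less than $1$ have heights differing by at most $1/n$. Then $\int_{nB}|K*\eta-1|\dd x\ge1/n$.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $\eta_n$ for every $n$. These measures are locally uniformly bounded, because $K*\eta_n\to1$ in $L^1_{\rm loc}$. A vague cluster point $\eta$ satisfies $\eta(x+B)=|B|$ for almost every $x$. By lower semicontinuity, $\eta(x+B)\le|B|$ for every $x$. Moreover, two points of $\supp\eta$ at distance less than $1$ have the same height. So every bounded set meets $\supp\eta$ at finitely many heights.

Fix a smooth compactly supported probability density $\chi$ on $\R^{d-1}$. Let $v_t$ be the convolution with $\chi$ of the restriction of $\eta$ to the hyperplane of height $t$. Each $v_t$ is smooth, bounded and nonnegative on $\R^{d-1}$. Convolving the identity $\eta(x+B)=|B|$ in the horizontal variables, we obtain
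\begin{equation}\label{slices}
\sum_t\int_{|z|^2<1-(s-t)^2}v_t(y+z)\dd z=|B|.
\end{equation}
The sum is locally finite and its terms are continuous, so \eqref{slices} holds for all $(y,s)\in\R^{d-1}\times\R$. The term of index $t$ is a smooth function of $s$, except possibly at $s=t\pm1$.

Since $\eta\ne0$, we may assume after a translation that $v_{-1}\not\equiv0$. Let $F(y,s)$ be the sum of the terms of indices $-1$ and $1$. By \eqref{slices}, $F(y,\cdot)$ is smooth near $s=0$. Put $\alpha:=(d-1)/2$, and let $b$ be the volume of the unit ball of $\R^{d-1}$. Taylor's formula gives
\[
\int_{|z|<r}v(y+z)\dd z=b\,r^{2\alpha}\Big(v(y)+\frac{r^2}{2(d+1)}\Delta v(y)+O(r^4)\Big).
\]
We apply it with $r^2=2|s|-s^2$. Setting $\mathcal Lv:=\frac1{d+1}\Delta v-\frac\alpha2v$, we get
\[
F(y,s)=b\,(2|s|)^\alpha\big(v_{\pm1}(y)+|s|\,\mathcal Lv_{\pm1}(y)+O(s^2)\big)\qquad\text{as }s\to0^\pm .
\]
At a point where $v_{-1}(y)>0$, the smoothness of $F$ forces $\alpha$ to be an integer, and $F\ge0$ forces it to be even. This is already a contradiction unless $d\equiv1\pmod4$.

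In the remaining case, we compare the coefficients of $s^\alpha$ and $s^{\alpha+1}$ on the two sides of $0$. For every $y$ this gives $v_1=v_{-1}$ and $\mathcal Lv_1=-\mathcal Lv_{-1}$. Hence $\Delta v_{-1}=\frac{\alpha(d+1)}2v_{-1}$. Since $\alpha>0$ and $v_{-1}$ is bounded, the Fourier transform shows that $v_{-1}=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap} for $d\ge2$]
Let $x_0\in\Omega$, and let $Q$ be given by Lemma~\ref{force} with $\delta=1/n$. For $x$ in a compact subset of the interior of $Q$, consider
\[
\eta:=\frac a{\lambda(x)}\sum_{i=1}^N\delta_{(x_i-x)/h},\qquad\text{so that}\qquad K*\eta(z)=\frac{\rho_N(x+hz)}{\lambda(x)}.
\]
For large $N$, Lemma~\ref{flat} applies to $\eta$, with heights measured along $p$. By \eqref{lower}, $K*\eta\ge1-o(1)$ on $nB$, so we can drop the absolute value up to an error $o(1)$. Uniformly in $x$, we obtain
\[
\int_{nB}\rho_N(x+hz)\dd z\ge\Big(|nB|+\frac1n\Big)\lambda(x)-o(1).
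\]
As a measure in $x$, the left-hand side converges weakly to $|nB|\,\nu$. Hence $\sigma\ge1+1/(n|nB|)$ almost everywhere on $Q$. Countably many such cubes cover $\Omega$.
\end{proof}

For $f=\log$, a constant $\sigma$ only shifts the costs and leaves the equilibria unchanged. For power congestion, equilibrium densities often vanish somewhere, and the discrepancy then shows in $\gamma$ itself.

\begin{corollary}[Equilibria with a free boundary are not limits]\label{never}
Assume that $U$ is the interior of $X$ and that $Nh^{d+1}\to0$. Let $\gamma$ be a Cournot-Nash equilibrium for the Lebesgue measure whose continuous density vanishes at some point of $U$. Then $\gamma$ is not a limit of pure Nash equilibria.
\end{corollary}

\begin{proof}
Suppose that it is. Let $\psi_0$, $\Gamma_0$ and $\lambda_0=g(\psi_0)$ describe $\gamma$ as an equilibrium for $\mathrm dx$. Since $\lambda_0$ vanishes somewhere, $f(0)$ is finite. We have $\lambda_0=\sigma\lambda$ almost everywhere, so $\lambda\le\lambda_0\le\sigma_K\lambda$ everywhere.

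Let $O$ be a connected component of $U\cap\{\lambda_0>0\}$. For each $x\in O$ there is $\theta$ with $(\theta,x)\in\supp\gamma\subset\Gamma\cap\Gamma_0$. Hence $\nabla\psi(x)=-\nabla_x\Phi(\theta,x)=\nabla\psi_0(x)$ for almost every $x\in O$, and $f(\lambda_0)-f(\lambda)=\psi_0-\psi$ is constant on $O$. As $U$ is connected, $O$ has a boundary point in $U$, and both densities vanish there. So the constant is $0$ and $\sigma=1$ almost everywhere on $O$. But $\lambda$ is locally Lipschitz and not constant on $O$, so $|O\cap\Omega|>0$. This contradicts Theorem~\ref{gap}.
\end{proof}

In Proposition~\ref{example}, mixed strategies were able to restore the formal limit. Our last result shows, in every dimension, that they cannot always do so. It needs only the assumptions of Section~\ref{sN}.

\begin{proposition}[All equilibria may select the largest measure]
Let $X=[0,1]^d$ and $\phi=0$, and let $K$ be the counting kernel of $B=(-1,1)^d$. Suppose that each $c(\theta,\cdot)$ is strictly increasing in every coordinate. Then every limit of Nash equilibria, pure or mixed, is a Cournot-Nash equilibrium for $m_0=2^d\dd x$.
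\end{proposition}

\begin{proof}
We show by induction on $k\ge0$ that no point of $\supp\nu^N$ has its first coordinate in $(kh,(k+1)h)$. Suppose that such a point lies in $\supp\pi_i$, and lower its first coordinate to $kh$. This decreases $c$. It brings no new neighbour, because no first coordinate lies in $((k-1)h,kh)$. So the point was not optimal for player $i$, a contradiction.

The same holds for the other coordinates, so $\supp\nu^N\subset h\Z^d$. For $z\in X\cap h\Z^d$, \eqref{lower} then gives $\nu^N(\{z\})=(2h)^d\rho_N(z)\ge(2h)^d(\lambda(z)-o(1))$. Hence $\nu\ge2^d\lambda\dd x$. Equality holds because $\sigma_K=2^d$.
\end{proof}

We have not determined which values in $[1+\kappa_d,\sigma_K]$ pure equilibria can produce for the Euclidean ball when $d\ge2$. Nor do our results restrict general exact equilibria, beyond Theorem~\ref{main}, on the set where $\nabla\lambda=0$.

\end{document}
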